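# What Can a Symmetric Latent Manifold Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pullback flow matching encodes data in a Riemannian symmetric space and trains the encoder to preserve distances. We ask for which data geometries this loss has infimum zero when the dimension and curvature of the latent space are free. We prove that every CAT(0) cube complex, of any dimension, embeds almost isometrically in rescaled cones of positive definite matrices on its finite subcomplexes. At fixed accuracy, the matrix size is polynomial in the number of hyperplanes. The same construction embeds balls in nonpositively curved surfaces with distortion $1+\varepsilon$, using matrices of size $O(\varepsilon^{-6})$. Conversely, a manifold with zero infimal loss is locally the product of a locally symmetric space and a manifold of nonpositive *complex* sectional curvature. This settles the question for convex balls in surfaces. It also gives a negatively curved four-manifold that no sequence of symmetric spaces can learn.

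## 1. Introduction

Pullback methods encode a data manifold $D$ in a symmetric space $M$, where geodesics have closed forms, and carry latent paths back to the data (Diepeveen, 2024; de Kruiff et al., 2024). GCL-FM (Anonymous) asks the encoder to preserve all pairwise distances and to have a geodesically convex image. It leaves the choice of $M$ open.

An exact solution makes $D$ a totally geodesic piece of $M$, so it exists only when $D$ is locally symmetric. However, training only makes the loss small, and the dimension and curvature scale of $M$ are hyperparameters. This raises a question:

> For which $D$ is the infimum of the isometry loss, over all symmetric latent manifolds, equal to zero?

We call such spaces *learnable*. Table 1 summarizes our answer.

*Table 1. Learnable geometries. Here $N$ is the matrix size at relative error $\varepsilon$.*

| Data space | Learnable? |
|---|---|
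| CAT(0) cube complex with $n$ hyperplanes | Yes, $N\le (n/\varepsilon)^{O(1/\varepsilon)}$ |
| Convex ball in a surface, $K\le0$ | Yes, $N=O(\varepsilon^{-6})$ on compact subsets |
| Convex ball in a surface, $K>0$ somewhere | Exactly when $K$ is constant |
| Hadamard manifold of dimension $\ge4$ | Only if complex sectional curvature is $\le0$ |
| General Hadamard 3-manifold | Open |

**Our contributions** are the following.

(1.) We construct encoders into positive definite matrices from systems of thick walls. They learn all CAT(0) cube complexes and all Hadamard surfaces.

(2.) We prove an obstruction valid for all symmetric spaces at once, with no bound on dimension, rank or curvature.

(3.) We deduce that CAT(0) cube complexes have Izeki–Nayatani invariant $0$. The best earlier bound we know is $1/2$ (Fujiwara & Toyoda, 2012).

## 2. Related Works

**Symmetric Latent Spaces.** Finite tree metrics embed in a rescaled hyperbolic plane with distortion $1+\varepsilon$ (Sarkar, 2011). Trees are the one-dimensional CAT(0) cube complexes. López et al. (2021) proposed higher-rank symmetric spaces for data that mix flat and tree-like parts. Nash's theorem (1956) preserves lengths of curves, but its embeddings have ambient shortcuts, which the isometry loss penalizes.

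**Walls and Matrix Groups.** The closest construction is that of Douba et al. (2023). They use generic reflection representations and sequences of disjoint walls to obtain Anosov representations of cubulated hyperbolic groups. Their embeddings are equivariant and quasi-isometric. Ours are not equivariant, but need no hyperbolicity and have multiplicative constant tending to one. The idea that generic matrices detect optimal families of chains goes back to Gansner (1981) and Saks. Our use of many scales is modeled on the embezzling states of van Dam & Hayden (2003).

For surfaces, Loftin et al. (2022) relate flat cone metrics to degenerations in $\mathrm{SL}_3(\mathbb R)$. Labourie & Wentworth (2015) discuss a large-rank density question for geodesic currents of Hitchin representations.

**Rigidity.** Our obstruction uses the Bochner formula of Siu (1980) and Sampson (1986), which Gromov & Schoen (1992) extended to buildings. The splitting step follows the theory of affine maps into metric spaces (Ohta, 2003; Lytchak, 2012). We pass the Bochner inequality through limits of unbounded dimension and curvature.

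## 3. Preliminaries

### 3.1. The Isometry Loss

A metric space $D$ is **learnable** if, for every finite $Z\subset D$ and $\varepsilon>0$, there are a connected Riemannian symmetric space $M$ and a map $F:Z\to M$ with
$$|d_M(Fx,Fy)-d(x,y)|\le\varepsilon\qquad(x,y\in Z).$$

Suppose $D$ is compact and the data distribution has full support. Then learnability is equivalent to $\inf_{M,F}L_{iso}=0$ over measurable encoders, where
$$L_{iso}=\mathbb E\, e^{c\,d(x,y)}\big(d_M(Fx,Fy)-d(x,y)\big)^2$$
is the loss of GCL-FM. In one direction, round to a finite net. In the other, a subsequence of the errors tends to zero on almost every tuple, and those tuples are dense.

### 3.2. Symmetric Spaces and Cube Complexes

**Positive Definite Matrices.** Let $\mathcal P_N$ be the real positive definite $N\times N$ matrices, with the affine-invariant distance
$$d(aa^\top,bb^\top)=|\log\sigma(a^{-1}b)|.$$
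Here $\sigma$ lists the singular values in decreasing order and $|\cdot|$ is the Euclidean norm. We write $s\mathcal P_N$ when distances are multiplied by $s$. These are symmetric Hadamard manifolds.

**Complex Sectional Curvature.** Extend the metric and the curvature tensor complex multilinearly, and put
$$K_{\mathbb C}(Z,W)=\langle R(\bar Z,\bar W)W,Z\rangle .$$
On real orthonormal pairs this is the sectional curvature. Locally symmetric spaces of nonpositive sectional curvature have nonpositive curvature operator, and hence $K_{\mathbb C}\le0$.

**Cube Complexes.** Cube complexes carry the length metric in which each cube is a Euclidean unit cube. We use a standard description of a finite CAT(0) cube complex $Y$ with $n$ hyperplanes (Roller, 1998; Ardila et al., 2012):

- $Y$ is a subcomplex of $[0,1]^n$, with one coordinate for each hyperplane.
- Its projection to two coordinates is the full square if the hyperplanes cross, and two adjacent sides otherwise.
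- A point of $[0,1]^n$ belongs to $Y$ exactly when all its two-coordinate projections belong to those of $Y$.

For CAT(0) spaces and their ultralimits, see Bridson & Haefliger (1999).

## 4. Method

We build an encoder that maps each small neighborhood into a flat of $\mathcal P_N$. These flats are then put in general position, which rules out shortcuts. Proofs are in Appendix A.

### 4.1. Encoding with Walls

**Definition 4.1.** A *wall* $h$ on a compact CAT(0) space $Y$ consists of a nonempty closed set $W_h$ and a continuous function $f_h:Y\to\mathbb R$ that is locally constant outside $W_h$. A *chain* is a set $c$ of walls whose sets $W_h$ are pairwise disjoint. For $x,y\in Y$, put
$$\Delta_h=|f_h(x)-f_h(y)|,\qquad \Delta_c=\sum_{h\in c}\Delta_h .$$
Given finitely many walls with weights $\mu_h\ge0$, a *packing* assigns weights $w_c\ge0$ to chains so that $\sum_{c\ni h}w_c\le\mu_h$. Define
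$$P(x,y)=\max_{\text{packings }w}\ \sum_c w_c\Delta_c^2 .$$

**Proposition 4.2.** *Given $n$ weighted walls and $\Lambda>0$, put*
$$N=2\sum_h\lfloor\Lambda\mu_h\rfloor,\qquad E(x,y)=\frac n\Lambda\max_c\Delta_c^2 .$$
*There is $r>0$ such that, for every $\tau>0$, some $s>0$ and $F:Y\to s\mathcal P_N$ satisfy:*

*(i) $\sum_h\mu_h\Delta_h^2-E\le d(Fx,Fy)^2\le\sum_h\mu_h\Delta_h^2$ whenever $d(x,y)<r$;*

*(ii) $d(Fx,Fy)^2\ge P-E-\tau$ for all $x,y$.*

*If $Y$ is a smooth manifold with boundary and the $f_h$ are smooth, then $F$ is smooth.*

The best packing depends on the pair $(x,y)$. The proposition provides one encoder that matches all of these packings simultaneously.

### 4.2. Learning Nonpositively Curved Data

**Theorem 4.3.** *Let $Y$ be a finite CAT(0) cube complex with $n\ge1$ hyperplanes, and let $0<\varepsilon\le\frac12$. There is $N\le(n/\varepsilon)^{C/\varepsilon}$, with $C$ absolute, such that for every $\tau>0$ some $s>0$ and $F:Y\to s\mathcal P_N$ satisfy*
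$$(1-\varepsilon)\,d(x,y)-\tau\le d(Fx,Fy)\le d(x,y)\qquad(x,y\in Y).\tag{1}$$

Every finite subset of a CAT(0) cube complex lies in a finite convex subcomplex, so all these complexes are learnable. The term $\tau$ is necessary, since tripods do not embed in a tangent space with distortion near one. For smooth surfaces it can be removed.

**Theorem 4.4.** *Let $D$ be a closed ball in a Hadamard surface, and let $0<\varepsilon\le\frac12$. There are $N\le C_D\varepsilon^{-6}$, $s>0$ and a smooth embedding $F:D\to s\mathcal P_N$ satisfying (1) with $\tau=0$. Its pullback metric is exactly the metric of $D$.*

These encoders also recover the interpolants used in flow matching.

**Corollary 4.5.** *In either theorem, let $R$ be the diameter of the data space and put $\delta=\sqrt{R(\varepsilon R+\tau)/2}$. Let $G(m)$ be a data point whose image is nearest to $m$. For all $x,y$ and $t\in[0,1]$,*
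$$d\big(\gamma_{Fx,Fy}(t),F\gamma_{x,y}(t)\big)\le\delta,\qquad 
d\big(G\gamma_{Fx,Fy}(t),\gamma_{x,y}(t)\big)\le\frac{2\delta+\tau}{1-\varepsilon}.$$

In particular, the geodesic 1-skeleton of the latent image lies within $\delta$ of that image.

### 4.3. Obstructions

**Theorem 4.6.** *Every point of a learnable Riemannian manifold has a neighborhood isometric to $U_0\times U_1$, where $U_0$ is locally symmetric and $K_{\mathbb C}\le0$ on $U_1$. Either factor may be a point. If the latent spaces can be chosen with a common lower bound on sectional curvature, then the manifold is locally symmetric.*

Thus the latent curvature in Theorem 4.4 must become unbounded as $\varepsilon\to0$, unless $D$ has constant curvature.

By a *convex ball* we mean an open, normal, strongly convex geodesic ball.

**Corollary 4.7.** *A convex ball in a Riemannian surface is learnable if and only if its curvature is everywhere nonpositive or is a positive constant.*

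## 5. Examples

### 5.1. Branching Data and Barycenters

The space of phylogenetic trees (Billera et al., 2001) is a CAT(0) cube complex after subdivision. By Theorem 4.3, its bounded parts can be represented by covariance matrices to any accuracy.

The theorem also transfers properties of Hadamard manifolds to cube complexes.

**Corollary 5.1.** *Let $\mu$ be a finitely supported probability measure with barycenter $b$ in a CAT(0) cube complex. There is a 1-Lipschitz map $\psi$ from its support to a Euclidean space with $|\psi(x)|=d(x,b)$ and $\int\psi\,d\mu=0$.*

The invariant of Izeki & Nayatani (2005) is the supremum over $\mu$ of the least value of $|\int\psi\,d\mu|^2/\int|\psi|^2d\mu$, among 1-Lipschitz maps with $|\psi(x)|=d(x,b)$. It therefore vanishes for cube complexes.

### 5.2. Negative Curvature That Cannot Be Learned

Let $\mathfrak g$ be the metric of the complex hyperbolic plane, and fix a point $p$. Independent vectors $Z,W\in T_p^{1,0}$ satisfy $K_{\mathbb C}(Z,W)=0$, since $\mathfrak g$ is Kähler.

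Take a smooth compactly supported function $u$ equal to $-\frac12d(p,\cdot)^2$ near $p$. For small $t>0$, the metric $e^{2tu}\mathfrak g$ is complete and negatively curved. Its curvature tensor at $p$ is that of $\mathfrak g$ plus $2t$ times that of the unit sphere. Hence
$$K_{\mathbb C}(Z,W)=2t\,|Z\wedge W|^2>0 .$$

By Theorem 4.6 and Section 3.2, a learnable manifold of nonpositive sectional curvature has $K_{\mathbb C}\le0$. So this manifold is not learnable: one finite subset of it has loss bounded away from zero in every symmetric space. Products with $\mathbb R^k$ give Hadamard examples in every dimension above four.

## 6. Conclusion and Limitation

Symmetric latent spaces can learn cubical branching in any dimension and arbitrary nonpositive curvature in dimension two. They can learn positive curvature only inside a locally symmetric factor.

The classification in higher dimensions remains incomplete. We do not know whether all Hadamard 3-manifolds are learnable, or whether $K_{\mathbb C}\le0$ suffices in general. Our latent dimensions exceed the data dimension, we do not claim the bounds on $N$ are optimal, and we do not estimate $s$. Corollary 4.5 controls geodesics between encoded points, but not their full convex hull.

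## Impact Statement

This work is theoretical and reports no experiments. It identifies errors in pullback models that no amount of training can remove.

## References

Anonymous. Flow matching on general manifolds via pulling back geodesic convex latent manifolds. ICML submission.

Ardila, F., Owen, M., and Sullivant, S. Geodesics in CAT(0) cubical complexes. *Adv. Appl. Math.*, 2012.

Billera, L., Holmes, S., and Vogtmann, K. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.*, 2001.

Bridson, M. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

de Kruiff, F., Bekkers, E., Öktem, O., Schönlieb, C.-B., and Diepeveen, W. Pullback flow matching on data manifolds. arXiv:2410.04543, 2024.

Diepeveen, W. Pulling back symmetric Riemannian geometry for data analysis. arXiv:2403.06612, 2024.

Douba, S., Fléchelles, B., Weisman, T., and Zhu, F. Cubulated hyperbolic groups admit Anosov representations. arXiv:2309.03695, 2023.

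Fujiwara, K. and Toyoda, T. Random groups have fixed points on CAT(0) cube complexes. *Proc. AMS*, 2012.

Gansner, E. Acyclic digraphs, Young tableaux and nilpotent matrices. *SIAM J. Algebraic Discrete Methods*, 1981.

Gromov, M. and Schoen, R. Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one. *Publ. Math. IHÉS*, 1992.

Hildebrandt, S., Kaul, H., and Widman, K.-O. An existence theorem for harmonic mappings of Riemannian manifolds. *Acta Math.*, 1977.

Izeki, H. and Nayatani, S. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geom. Dedicata*, 2005.

Korevaar, N. and Schoen, R. Sobolev spaces and harmonic maps for metric space targets. *Comm. Anal. Geom.*, 1993.

Labourie, F. and Wentworth, R. Variations along the Fuchsian locus. arXiv:1506.01686, 2015.

Loftin, J., Tamburelli, A., and Wolf, M. Limits of cubic differentials and buildings. arXiv:2208.07532, 2022.

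López, F., Pozzetti, B., Trettel, S., Strube, M., and Wienhard, A. Symmetric spaces for graph embeddings: A Finsler-Riemannian approach. arXiv:2106.04941, 2021.

Lytchak, A. Affine images of Riemannian manifolds. *Math. Z.*, 2012.

Nash, J. The imbedding problem for Riemannian manifolds. *Ann. Math.*, 1956.

Ohta, S. Totally geodesic maps into metric spaces. *Math. Z.*, 2003.

Roller, M. *Poc Sets, Median Algebras and Group Actions*. Habilitation, Regensburg, 1998.

Sampson, J. H. Applications of harmonic maps to Kähler geometry. *Contemp. Math.* 49, 1986.

Santaló, L. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

Sarkar, R. Low distortion Delaunay embedding of trees in hyperbolic plane. In *Graph Drawing*, 2011.

Siu, Y.-T. The complex-analyticity of harmonic maps and the strong rigidity of compact Kähler manifolds. *Ann. Math.*, 1980.

Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338, 2003.

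van Dam, W. and Hayden, P. Universal entanglement transformations without communication. *Phys. Rev. A*, 2003.

Wolf, J. A. *Spaces of Constant Curvature*, 6th ed. AMS, 2011.

## A. Proofs for Theoretical Results

### A.1. Proof for Proposition 4.2

We first treat $n$ unweighted walls. We construct $F:Y\to s\mathcal P_{2n}$ with
$$d(Fx,Fy)^2=\sum_h\Delta_h^2\qquad\text{if }d(x,y)<r,\tag{2}$$
$$d(Fx,Fy)^2\ge\sum_{c\in\mathcal C}\Delta_c^2-\tau\tag{3}$$
for all $x,y$ and all partitions $\mathcal C$ of the walls into chains.

**A family of encoders.** Index the coordinates of $\mathbb R^{2n}$ by symbols $h^+,h^-$. Let $\mathcal A$ be the affine space of symmetric matrices whose diagonal $2\times2$ blocks are identities, and whose $(h,k)$ block vanishes whenever $h\ne k$ and $W_h\cap W_k\neq\emptyset$. Call a square matrix $B$, possibly singular, *admissible* if $\Gamma=B^\top B\in\mathcal A$. Put
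$$J_h=e_{h^+}e_{h^+}^\top-e_{h^-}e_{h^-}^\top,\qquad X_h=BJ_hB^\top .$$
Each $X_h$ is symmetric, with $\operatorname{tr}X_h=0$ and $\operatorname{tr}X_h^2=2$. Also $X_hX_k=0$ when distinct walls meet.

Around each $z\in Y$, choose an open ball that misses every $W_h$ not containing $z$. Only walls containing $z$ can vary on this ball, and their matrices commute. For $T>0$ there is therefore a map $a$ from the ball to $\mathrm{SL}_{2n}(\mathbb R)$ with
$$a(x)^{-1}a(y)=\exp\Big(T\sum_h\big(f_h(y)-f_h(x)\big)X_h\Big).\tag{4}$$
On overlaps, these maps differ by constant left factors. Since $Y$ is simply connected, they continue to a global map $a$. Let $r$ be a Lebesgue number of the cover.

Set $F=aa^\top$ and $s=1/(\sqrt2\,T)$. The exponent in (4) is symmetric, with squared Frobenius norm $2T^2\sum_h\Delta_h^2$. This proves (2) for every admissible $B$ and every $T$. It also shows that $F$ is smooth when the $f_h$ are.

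By (2), all these encoders are uniformly equicontinuous. So it suffices to prove (3), with a smaller $\tau$, on a finite net chosen independently of $B$ and $T$.

**Polynomial dependence.** Fix $x,y$ in the net. Subdividing their geodesic gives
$$a(x)^{-1}a(y)=\prod_i\exp(Tt_iX_{h_i})=\prod_i\big(I+B(e^{Tt_iJ_{h_i}}-I)B^\top\big).\tag{5}$$
The pairs $(h_i,t_i)$ do not depend on $B$ or $T$, and $\sum_{i:h_i=h}t_i=f_h(y)-f_h(x)$.

The last product in (5) has the same characteristic polynomial as $\prod_i\big(I+(e^{Tt_iJ_{h_i}}-I)\Gamma\big)$. This follows by conjugation for invertible $B$, and by continuity for all $B$. Consequently
$$\operatorname{tr}\wedge^j\big(a(x)^{-1}a(y)\big)=\sum_\alpha p_{j,\alpha}(\Gamma)\,e^{\alpha T},\tag{6}$$
where $\alpha$ runs over a fixed finite set of reals and each $p_{j,\alpha}$ is a polynomial on $\mathcal A$.

**A special encoder.** Fix $\mathcal C$. Assign two standard basis vectors $u_c,v_c$ to each chain, with all these vectors distinct. For $h\in c$, let the columns $h^+,h^-$ of $B$ be $(u_c,v_c)$ if $f_h(y)\ge f_h(x)$, and $(v_c,u_c)$ otherwise. Walls that meet belong to different chains, so $B$ is admissible.

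For this $B$, the matrix (5) is diagonal with entries $e^{T\xi_i}$. Here $\xi_1\ge\dots\ge\xi_{2n}$ lists the numbers $\pm\Delta_c$, padded with zeros. The term with exponent $\alpha_j=\xi_1+\dots+\xi_j$ has a positive coefficient in (6). Hence $p_{j,\alpha_j}$ is not the zero polynomial on $\mathcal A$.

**A generic encoder.** There are finitely many choices of $x,y,\mathcal C,j$. Choose a positive definite $\Gamma\in\mathcal A$ near $I$ at which none of the corresponding polynomials vanishes, and take $B=\Gamma^{1/2}$. For large $T$, the singular values of (5) satisfy
$$\sigma_1\cdots\sigma_j\ge\binom{2n}{j}^{-1}\Big|\sum_\alpha p_{j,\alpha}(\Gamma)e^{\alpha T}\Big|\ge c_0\,e^{\alpha_jT},\qquad c_0>0.$$
Put $v=T^{-1}\log\sigma$. Both $v$ and $\xi$ have sum zero, so summation by parts gives
$$\langle v-\xi,\xi\rangle=\sum_{j<2n}(\xi_j-\xi_{j+1})\sum_{i\le j}(v_i-\xi_i)\ge-o(1).$$
Thus $|v|\ge|\xi|-o(1)$ as $T\to\infty$. Since $d(Fx,Fy)^2=|v|^2/2$ and $|\xi|^2=2\sum_c\Delta_c^2$, this proves (3).

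**Weights.** Replace wall $h$ by $\lfloor\Lambda\mu_h\rfloor$ copies of $(W_h,f_h/\sqrt\Lambda)$. Then (2) gives (i).

The linear program defining $P(x,y)$ has $n$ constraints, so it has an optimal solution $w$ with at most $n$ nonzero entries. There are enough copies of the walls to form each chain $c$ exactly $\lfloor\Lambda w_c\rfloor$ times without reuse. Complete this family to a partition using singletons. Rounding costs at most $E$, so (3) gives (ii). ∎

We will use one more observation. If all $f_h$ are $L$-Lipschitz, then
$$\Delta_c\le L\,d(x,y),\tag{7}$$
because at each point of a geodesic at most one function in the chain is varying.

### A.2. Proof for Theorem 4.3

**Bounding distance by chains.** Fix $x\ne y$. Put $b_h=|x_h-y_h|$ and $H=\{h:b_h>0\}$. Reflect coordinates so that $x_h<y_h$ on $H$.

Write $h\prec k$ if $z_k>0$ implies $z_h=1$ for all $z\in Y$. This is a strict partial order on $H$. By Section 3.2, two distinct elements are comparable exactly when their hyperplanes do not cross. Indeed, the other two pairs of adjacent sides of the square cannot contain both $(x_h,x_k)$ and $(y_h,y_k)$.

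For a probability vector $w$ on the chains of this order, let $p_h=\sum_{c\ni h}w_c$. Choose $w$ to maximize
$$\Psi=\sum_{h\in H}b_h\sqrt{p_h}.$$
Every $p_h$ is positive, since the square root has infinite slope at zero. Put $t_h=b_h/\sqrt{p_h}$. Differentiating toward a point mass shows that $\sum_{h\in c}t_h\le\Psi$ for every chain $c$.

Now move coordinate $k$ from $x_k$ to $y_k$ at speed $\sqrt{p_k}$. Start it at the largest value of $\sum_{h\in c}t_h$ over chains strictly below $k$. All movement ends by time $\Psi$, and $h$ finishes before $k$ starts whenever $h\prec k$.

The path therefore satisfies every two-coordinate constraint within $H$. Constraints involving a fixed coordinate hold because their slices are intervals. So the path lies in $Y$. Its energy is $\sum_h t_hp_h=\Psi$, and Cauchy–Schwarz gives
$$d(x,y)\le\Psi.\tag{8}$$

**The walls.** These are chosen independently of $x,y$. Put
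$$q=e^\varepsilon,\qquad k_*=\Big\lceil\frac{\log(n/\varepsilon)}{2\varepsilon}\Big\rceil,\qquad m=\lceil k_*/\varepsilon\rceil .$$
For small $\eta>0$, let $\tilde z_h$ be $z_h$ truncated to $[\eta,1-\eta]$. For each hyperplane $h$ and $1\le i\le m$, define
$$W_{h,i}=\{\eta\le z_h\le1-\eta\},\qquad f_{h,i}(z)=q^i\tilde z_h,\qquad \mu_{h,i}=q^{-2i}/m .$$
Distinct noncrossing hyperplanes give disjoint walls.

Apply Proposition 4.2 with $\Lambda=nmq^{2m}/\varepsilon$. Then
$$N\le2n^2mq^{2m}/\varepsilon\le(n/\varepsilon)^{C/\varepsilon},$$
and $N$ does not depend on $\eta$ or $\tau$. By (7), $E\le\varepsilon\, d(x,y)^2$.

Write $\tilde b_h=|\tilde x_h-\tilde y_h|$. We have $\sum_{h,i}\mu_{h,i}\Delta_{h,i}^2=\sum_h\tilde b_h^2\le d(x,y)^2$. So $F$ is locally 1-Lipschitz, and hence globally 1-Lipschitz.

**The packing.** Let $w'$ be $(1-\varepsilon)w$ plus $\varepsilon$ times the uniform distribution on singletons of $H$. Its marginals satisfy $p_h'\ge\max\{(1-\varepsilon)p_h,\varepsilon/n\}$. Choose integers $0\le k_h\le k_*$ with
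$$q^{k_h}\le(p'_h)^{-1/2}<q^{k_h+1}.$$
For each chain $c$ and $1\le i\le m-k_*$, give weight $w'_cq^{-2i}/m$ to the chain $\{(h,i+k_h):h\in c\}$. The load on $(h,i+k_h)$ is $p'_hq^{-2i}/m\le\mu_{h,i+k_h}$, so this is a packing. Jensen's inequality and (8) give
$$\begin{aligned}P(x,y)&\ge\frac{m-k_*}{mq^2}\sum_cw'_c\Big(\sum_{h\in c}\frac{\tilde b_h}{\sqrt{p'_h}}\Big)^2\\
&\ge\frac{1-\varepsilon}{q^2}\Big(\sum_h\tilde b_h\sqrt{p'_h}\Big)^2\ge(1-4\varepsilon)\big(d(x,y)-2n\eta\big)_+^2 .\end{aligned}$$
Thus $d(Fx,Fy)^2\ge(1-5\varepsilon)d(x,y)^2-o(1)$, uniformly as $\eta,\tau\to0$. Replacing $\varepsilon$ by $\varepsilon/5$ proves (1). ∎

### A.3. Proof for Theorem 4.4

Constants in this proof depend only on the geometry of a fixed neighborhood of $D$. A *line* is a complete geodesic $\ell$, and $u_\ell$ is its signed distance function.

**Geometry of lines.** Let $\mathcal L$ be the Liouville measure on unoriented lines (Santaló, 1976). In any coordinates, its density is the absolute Wronskian of the two corresponding normal Jacobi fields.

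Fix a unit-speed line $\gamma$. Let $\ell(s,\theta)$ be the line crossing it at $\gamma(s)$ with angle $\theta\in(0,\pi)$. In these coordinates, $d\mathcal L=\sin\theta\,ds\,d\theta$.

Alternatively, use polar coordinates $d\rho^2+J^2d\phi^2$ at $x\in D$, and label a line by its point nearest to $x$. Then $d\mathcal L=\partial_\rho J\,d\rho\,d\phi$, and $\nabla u_\ell(x)$ is the unit vector of direction $\phi$, up to sign. Since $J=\rho+O(\rho^3)$, for a unit vector $v$ at $x$ and $a\le1$ we get
$$\mathcal L\{|u_\ell(x)|\le a\}\le Ca,\qquad\int_{|u_\ell(x)|\le a}du_\ell(v)^2\,d\mathcal L=\pi a+O(a^3).\tag{9}$$

Nonpositive curvature gives the separation estimate
$$d\big(\ell(s,\theta),\ell(s',\theta)\big)\ge|s-s'|\sin\theta.\tag{10}$$
To see this, let $V$ be the parallel unit field at angle $\theta$ along $\gamma$. The map $(s,t)\mapsto\exp_{\gamma(s)}tV(s)$ pulls the metric back to $(dt+\cos\theta\,ds)^2+j^2ds^2$. Here $j_{tt}=-Kj$, $j(s,0)=\sin\theta$ and $j_t(s,0)=0$, so $j\ge\sin\theta$. The pulled-back metric is complete. The map is therefore a covering, hence a diffeomorphism, and $s\sin\theta$ is 1-Lipschitz.

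Choose the sign of $u_\ell$, for $\ell=\ell(s,\theta)$, so that it increases along $\gamma$. Then
$$(u_\ell\circ\gamma)'\ge\sin\theta,\qquad |u_\ell(\gamma(t))|\le\big(1+C(t-s)^2\big)|t-s|\sin\theta.\tag{11}$$
The first inequality follows from convexity of $|u_\ell|$. The second holds for $\gamma(t)\in D$ and $|t-s|\le1$, because $\exp_{\gamma(s)}$ is $(1+C\rho^2)$-Lipschitz on the ball of radius $\rho\le1$.

**The walls.** Let $\eta$ be small, and put $\zeta=\eta^2$ and $\nu=\mathcal L/(\pi\eta)$. The lines within distance $1$ of $D$ form a compact two-dimensional family. Partition it into $n\le C\eta^{-4}$ Borel cells $h$, each with a representative $u_h$, so that $\|u_\ell-u_h\|_{C^1(D)}\le\zeta$ for $\ell\in h$ after matching signs.

Choose a smooth odd function $\chi$ with $0\le\chi'\le1$, such that $\chi'(t)=1$ for $|t|\le\eta-3\zeta$ and $\chi'(t)=0$ for $|t|\ge\eta-2\zeta$. Define
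$$f_h=\chi\circ u_h,\qquad W_h=D\cap\{|u_h|\le\eta-2\zeta\},\qquad\mu_h=\nu(h).$$
Discard cells with empty $W_h$. For $\ell\in h$, on $D$ we have
$$W_h\subset\{|u_\ell|<\eta\},\qquad \mathbf 1_{|u_\ell|\le\eta-4\zeta}\le\chi'(u_h)\le\mathbf 1_{|u_\ell|<\eta}.\tag{12}$$
Every line within $\eta-4\zeta$ of $D$ belongs to a retained cell. So (9) and (12) give
$$\sum_h\mu_h\,df_h(v)^2=1+O(\eta)\qquad(|v|=1).\tag{13}$$

**The packing.** Let $x=\gamma(0)$ and $y=\gamma(L)$ lie in $D$, with $L>0$. For $0\le s<2\eta/\sin\theta$, consider the lines
$$\ell\big(s+2i\eta/\sin\theta,\ \theta\big),\qquad i\in\mathbb Z .$$
By (10), their open $\eta$-neighborhoods are disjoint. By (12), their retained cells are distinct and form a chain $c(s,\theta)$.

Weight these chains by $dw=\sin\theta\,ds\,d\theta/(\pi\eta)$. Each line crossing $\gamma$ is used once, so the load on $h$ is at most $\nu(h)$. Thus $w$ induces a packing. Moreover $\int\sin^2\theta\,dw=1$, so Cauchy–Schwarz gives
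$$\sqrt{P(x,y)}\ge\int\Delta_{c(s,\theta)}\sin\theta\,dw\ge\int_0^L\!\!\int(f_{h(\ell)}\circ\gamma)'(t)\,\sin\theta\;d\nu(\ell)\,dt .$$
Here signs are matched as in (11), and lines outside the retained cells contribute zero. By (11) and (12),
$$(f_{h(\ell)}\circ\gamma)'\ge\sin\theta\,\mathbf 1_{|u_\ell|\le\eta-4\zeta}-\zeta\,\mathbf 1_{|u_\ell|<\eta}.$$
By (9), the last term contributes $O(\zeta)$ to the inner integral. By (11), the first indicator equals $1$ whenever $\sin\theta\ge\sqrt\eta$ and $|t-s|\le(1-C\eta)\eta/\sin\theta$. The inner integral is therefore at least
$$\frac{2(1-C\eta)}\pi\int_{\sin\theta\ge\sqrt\eta}\sin^2\theta\,d\theta-C\zeta\ \ge\ 1-C'\eta .$$
Hence $P(x,y)\ge(1-C\eta)L^2$.

**Conclusion.** Apply Proposition 4.2 with $\Lambda=\eta^{-5}$. Since $\sum\mu_h\le C/\eta$, we get $N\le C\eta^{-6}$. By (7), $E\le C\eta L^2$.

By (13) and smoothness, there is $0<r'\le r$, independent of $\tau$, such that (i) gives $d(Fx,Fy)=(1+O(\eta))L$ for $L<r'$. The upper bound extends to all $L$ by subdivision. For $L\ge r'$, the lower bound follows from (ii) with $\tau=\eta r'^2$.

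Finally, shrink the target metric by a factor $1-O(\eta)$ so that $\mathfrak g_D-F^*\mathfrak g$ is positive definite. Extend this metric from the disc to a sphere. By Nash (1956), every closed smooth Riemannian surface embeds smoothly and isometrically in $\mathbb R^{17}$. Append this map to $F$ as a diagonal block. The pullback metric is now exactly $\mathfrak g_D$, and no latent distance has decreased. Take $\eta=\varepsilon/C$. ∎

### A.4. Proof for Theorem 4.6

Let $U$ be a small closed strongly convex ball. Rounding to finite nets gives finitely valued Borel maps $\phi_j:U\to M_j$ that change distances by at most $\epsilon_j\to0$. Fix a nonprincipal ultrafilter $\omega$.

**Lemma A.1.** *If the $M_j$ have a common lower curvature bound, then $U$ is locally symmetric.*

*Proof.* Fix an interior point $p$. For $x\neq p$ nearby, put $x'=\exp_p(-\log_px)$. Let $v_j,v_j'$ be shortest vectors at $\phi_j(p)$ that exponentiate to $\phi_j(x),\phi_j(x')$.

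Both lengths tend to $d(p,x)$, while $d(\phi_jx,\phi_jx')\to2d(p,x)$. Toponogov's hinge comparison forces $\angle(v_j,v'_j)\to\pi$. Applying it again to $-v_j$ and $v'_j$ gives $d(S_j\phi_jx,\phi_jx')\to0$, where $S_j$ is the symmetry of $M_j$ at $\phi_j(p)$.

Each $S_j$ is an isometry, so $d(x',y')=d(x,y)$ for $x,y$ near $p$. ∎

**Lemma A.2.** *If the $M_j$ are Hadamard manifolds with $K_{\mathbb C}\le0$, then $K_{\mathbb C}\le0$ on $U$.*

*Proof.* **Step 1: a linear inequality.** For a symmetric 2-tensor $Q$ on a domain in $\mathbb C^2$, put
$$\mathcal SQ=\partial_{\bar2}(\partial_2Q_{1\bar1}-\partial_1Q_{2\bar1})-\partial_{\bar1}(\partial_2Q_{1\bar2}-\partial_1Q_{2\bar2}).$$
If $Q=f^*\mathfrak g$ and $f_{i\bar k}=\nabla_{\bar k}f_i$, then
$$\partial_2Q_{1\bar k}-\partial_1Q_{2\bar k}=\langle f_1,f_{2\bar k}\rangle-\langle f_2,f_{1\bar k}\rangle .$$
For harmonic $f$ we have $f_{2\bar2}=-f_{1\bar1}$. Differentiating once more gives the Siu–Sampson identity
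$$\tfrac12\mathcal S(f^*\mathfrak g)=|f_{1\bar1}|^2+|f_{1\bar2}|^2-K_{\mathbb C}(f_1,f_2).\tag{14}$$
So $\mathcal SQ\ge0$ for the pullback tensor of any harmonic map into $M_j$. This inequality is linear in $Q$ and survives weak limits.

**Step 2: comparison maps.** Let $\Omega$ be the unit ball of $\mathbb C^2$, and let $f:2\Omega\to\operatorname{int}U$ be smooth and harmonic. Write $\mathcal E$ for the energy on $\Omega$, the integral of the trace of the pullback tensor.

Let $\rho_j$ be a mollifier of radius $\sqrt{\epsilon_j}$. Define $v_j(z)$ as the barycenter of $\phi_j(f(z+a))$ for $a\sim\rho_j$. Barycenters in Hadamard spaces are 1-Lipschitz for the $W_1$ distance (Sturm, 2003).

If $\psi$ is 1-Lipschitz on $M_j$, then $\psi\circ\phi_j$ is within $\epsilon_j$ of the 1-Lipschitz function $\inf_y[\psi(\phi_jy)+d(\cdot,y)]$. Kantorovich duality therefore gives
$$d(v_j(z),v_j(z'))\le\int d\big(f(z+a),f(z'+a)\big)\rho_j(a)\,da+C\sqrt{\epsilon_j}\,|z-z'| .$$
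Thus the $v_j$ are uniformly Lipschitz and $\limsup\mathcal E(v_j)\le\mathcal E(f)$. Also $d(v_j,\phi_j\circ f)\to0$ uniformly.

Let $h_j:\Omega\to M_j$ minimize energy with the boundary values of $v_j$. It is smooth in $\Omega$ and stays in any ball containing those values (Hildebrandt et al., 1977). By Bochner's formula its energy density is subharmonic. Hence $|dh_j|$ is locally bounded, uniformly in $j$.

Pass to a subsequence such that $Q_j=h_j^*\mathfrak g\to Q$ locally weak-$*$. Arrange also that $d(h_j,v_j)\to\beta$, locally uniformly and weakly in $W^{1,2}_0(\Omega)$. Then
$$\mathcal SQ\ge0,\qquad\int_\Omega\operatorname{tr}Q\le\mathcal E(f).$$

**Step 3: identifying the limit.** The maps $\phi_j$ identify $U$ with a closed convex subset of the complete CAT(0) ultralimit $M_\omega$. Let $\Pi$ be the 1-Lipschitz projection onto it, and put $u=\Pi\circ\lim_\omega h_j$.

The map $u$ is locally Lipschitz. For each fixed vector $e$,
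$$d\big(h_j(z),h_j(z+te)\big)^2\le t\int_0^tQ_j(e,e)(z+t'e)\,dt' .$$
Integrate against a nonnegative test function and take the limit in $j$. The left side converges locally uniformly along $\omega$, by equicontinuity. Dividing by $t^2$ and letting $t\to0$ gives $u^*\mathfrak g\le Q$ almost everywhere. In particular, $\mathcal E(u)\le\mathcal E(f)$.

Since $d(u,f)\le\beta\in W_0^{1,2}$, the maps $u$ and $f$ have the same boundary trace. Now $U$ is CAT(0), so convexity of energy makes the harmonic map $f$ the unique minimizer with this trace (Korevaar & Schoen, 1993). Hence $u=f$.

It follows that $Q-f^*\mathfrak g$ is positive semidefinite with nonpositive total trace. So $Q=f^*\mathfrak g$, and $\mathcal S(f^*\mathfrak g)\ge0$.

**Step 4: testing a complex plane.** Fix an interior point $p$ and $Z,W\in T_pU\otimes\mathbb C$. Put $A(z)=2\operatorname{Re}(z_1Z+z_2W)$.

In normal coordinates magnified by $1/t$, the metric $t^{-2}\mathfrak g$ is Euclidean up to $O(t^2)$ in every $C^k$ norm on bounded sets. The implicit function theorem for the Dirichlet problem gives harmonic maps $f_t=A+O(t^2)$ in $C^{2,1/2}(2\bar\Omega)$. The two squared terms in (14) are then $O(t^4)$. By Step 3,
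$$0\le-t^2K_{\mathbb C}(Z,W)+O(t^3).$$
Letting $t\to0$ proves the lemma. ∎

**Splitting.** Every connected symmetric space is a product $A\times B$ of symmetric spaces, where $A$ has nonnegative curvature and $B$ is of noncompact type or a point. This includes spaces that are not simply connected, since their deck transformations act trivially on the factor of noncompact type (Wolf, 2011, §8.3).

Write $M_j=A_j\times B_j$. Taking limits along $\omega$ gives pseudometrics on $U$ with $d_A^2+d_B^2=d^2$. Put $\mathbf d=(d_A,d_B)$. If $y$ lies between $x$ and $z$, then
$$d(x,z)=|\mathbf d(x,z)|\le|\mathbf d(x,y)+\mathbf d(y,z)|\le d(x,y)+d(y,z)=d(x,z).$$
Equality shows that $\mathbf d$ is additive and has constant direction along each geodesic. Thus geodesics of $U$ map to constant-speed geodesics of the CAT(0) space $B_\omega$. Moreover $d_B(x,y)=q(\log_xy)$, where
$$q(v)=d_B(x,\exp_xtv)/t\qquad(t>0\text{ small})$$
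is continuous and homogeneous on the tangent bundle of $\operatorname{int}U$.

We have $d_B(\exp_xtv,\exp_xtw)/t\to q(w-v)$. So $q$ is a seminorm on each tangent space, bounded by the Riemannian norm. The CAT(0) midpoint inequality gives
$$2q(v)^2+2q(w)^2\le q(v+w)^2+q(v-w)^2 .$$
Applying this to $v+w$ and $v-w$ gives the reverse inequality. Hence $q^2$ is a quadratic form.

This form is parallel. Distances between geodesics of $B_\omega$ are convex, so $q(J(t))$ is convex for every Jacobi field $J$. Take $J(0)=0$ and $J'(0)=v$, and let $P_t$ be parallel transport. Then $q(J(t)/t)\ge q(v)$ and $J(t)/t=P_tv+O(t^2)$. Therefore $q(P_tv)\ge q(v)-O(t^2)$. Subdividing the geodesic removes the error term, and reversing it gives equality.

By the local de Rham theorem, the eigenspaces of $q^2$ split a neighborhood as a product of factors $V_\lambda$, indexed by the eigenvalues $\lambda\in[0,1]$. On $V_0$ we have $d=d_A$, so Lemma A.1 applies. On $V_\lambda$ with $\lambda>0$ we have $d=d_B/\sqrt\lambda$, so Lemma A.2 applies after rescaling. In each case we pass to a subsequence realizing the limit.

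The condition $K_{\mathbb C}\le0$ is preserved by products, which proves the first assertion. The second is Lemma A.1. ∎

### A.5. Proofs for the Corollaries

**Corollary 4.5.** Put $L=d(x,y)$. Since $F$ is 1-Lipschitz, the CAT(0) inequality gives
$$d\big(F\gamma_{x,y}(t),\gamma_{Fx,Fy}(t)\big)^2\le t(1-t)\big(L^2-d(Fx,Fy)^2\big)\le\tfrac12L(\varepsilon L+\tau).$$
The image of the decoded point is then within $2\delta$ of $F\gamma_{x,y}(t)$. Apply (1). ∎

**Corollary 4.7.** If the ball is learnable, Theorem 4.6 shows that each point has a neighborhood on which $K$ is constant or nonpositive. If $K(p)>0$, then $\{K=K(p)\}$ is open and closed, so $K$ is constant.

Conversely, a convex ball of constant positive curvature is a convex spherical cap. Suppose instead that $K\le0$. Any finite subset lies in a smaller concentric closed ball. Multiply $K$ by a radial cutoff equal to $1$ on that ball, and solve the Jacobi equation in polar coordinates. This extends the smaller ball to a Hadamard surface. The ball is convex in both surfaces, so its distances are unchanged, and Theorem 4.4 applies. ∎

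**Corollary 5.1.** Pass to a finite convex subcomplex containing the support. Take maps $F_j$ from Theorem 4.3 with $\varepsilon,\tau\to0$, and let $b_j$ be the barycenter of $(F_j)_\#\mu$.

In the ultralimit the complex is a closed convex subset, and $\lim_\omega b_j$ minimizes the mean squared distance to $\mu$. Projecting onto the complex shows that $\lim_\omega b_j=b$.

The maps $\psi_j=\log_{b_j}\circ F_j$ are 1-Lipschitz and have mean zero. Their norms satisfy $\lim_\omega|\psi_j(x)|=d(x,b)$. The limit of their Gram matrices on the finite support defines $\psi$. ∎
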